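# Coresets via Continual Learners: A Black-Box Reduction to Replay for Nonconvex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a continual learner lose by remembering only weighted examples? Suppose that some learner keeps $S$ bits between batches and, on every stream, returns a model within $\varepsilon$ of joint training. If it is deterministic, or more generally accurate for all final batches at once, we turn it into a one-pass replay buffer of $\tilde O(S)$ examples. With probability $0.9$, every empirical risk minimizer on this buffer is within $\tilde O(\varepsilon)$ of joint training. The model class is arbitrary. The loss must satisfy a balance condition, which holds for $\ell_p$ regression, even with relative error, and for cross-entropy with probabilities bounded below. The buffer is a bilevel coreset, and coresets that approximate the loss uniformly can be exponentially larger.

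For general randomized learners and bounded losses, $\tilde O(S)$ examples suffice for convex Lipschitz problems if the learner accepts a proximal term. For balanced nonconvex problems of metric entropy $d$, $\tilde O(Sd)$ examples suffice, and some polynomial overhead can be necessary. The reductions bound memory, not running time.

## 1 Introduction

A model trained on a stream has to keep fitting data that it can no longer see. Continual learning methods differ in what they remember for this purpose: a quadratic penalty [15], a generative model [20], or a *replay buffer* of old examples. Replay is a restrictive choice. Its memory consists of real examples, and it is used through ordinary empirical risk minimization (ERM).

Borsos, Mutný and Krause [3] proposed to fill the buffer with a *bilevel coreset*, a weighted subset judged by the model that training on it produces. Their motivation was that coresets approximating the loss at every parameter are too large for neural networks. Their convergence guarantee requires a convex outer objective, and covers neither networks nor streams. This leaves a basic question open. *If a problem can be learned from a stream with a small memory of any kind, can it be learned with a small bilevel coreset?*

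There are two obstacles. First, a learner only has to return a good model. Under squared loss or cross-entropy, later data generally cannot cancel earlier data, so the learner need not know the past loss accurately. Second, deleting examples can create new minimizers that fit the buffer and fail on the deleted data.

**Contributions.** We give online reductions from an $S$-bit learner with error $\varepsilon$ to replay with error $\tilde O(\varepsilon)$. Here $\tilde O$ hides powers of $\log(n/\varepsilon)$, where $n$ is the stream length, and the balance constant of the loss (Definition 2).

| Given learner | Model and loss | Examples | Training |
|---|---|---|---|
| Deterministic or uniformly accurate (Theorem 3) | any model; balanced, possibly unbounded loss | $\tilde O(S)$ | ERM |
| Randomized, accepts a proximal term (Theorem 5a) | bounded convex Lipschitz loss | $\tilde O(S)$ | proximal ERM |
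| Randomized (Theorem 5b) | any model of metric entropy $d$; bounded balanced loss | $\tilde O(Sd)$ | ERM |

The first row assumes no convexity, smoothness or bound on the number of parameters. The other two follow from a theorem that holds for every bounded loss (Theorem 4). We also show that the first row fails for uniform coresets (Proposition 1), and that it fails if either balance or uniform accuracy is dropped (Proposition 6).

## 2 Related Work

**Continual Learning and Streaming.** Knoblauch et al. [16] study the memory needed for exactly optimal continual learning. Chen et al. [5] construct classes for which memory must grow linearly with the number of tasks. Peng et al. [18] give generalization bounds for rehearsal. We instead compare replay with every other learner on the same problem. The closest result of this form is that turnstile streaming algorithms can be replaced by linear sketches [17]. That theorem uses deletions, which our streams do not have.

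**Coresets.** Karnin and Liberty [14] show that low discrepancy yields small streaming coresets that approximate the loss uniformly. Kane et al. [12] use such approximations for distributed classification, and Wei and Yi [24] derive space lower bounds for range counting from discrepancy. Weaker guarantees can permit smaller summaries, as in offline data selection [11] and approximation preserving coresets for $k$-means [19]. Our reductions start from an arbitrary optimizer and do not pass through a uniform approximation.

**Techniques.** Subtracting two subsets with the same summary is the partial coloring method [2, 21], and Gaussian steps in a subspace appear in [10]. Our chain of stages resembles the compactors of [13]. Averaging the covariance processes of martingale embeddings is an idea of Eldan, Mikulincer and Zhai [9]. Lemma 8 is a standard comparison; see [8]. Recursive regularization comes from [1, 6].

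## 3 Coresets via Continual Learners

### 3.1 Background: Learners and Bilevel Coresets

Let $\Theta$ be a set of models, $\mathcal Z$ a set of examples, and $\ell(\theta,z)\ge0$ a loss. A *dataset* is a finitely supported function $w:\mathcal Z\to\mathbb R_+$, with total weight $|w|$. Write
$$L(\theta,w)=\sum_z w(z)\ell(\theta,z),\qquad V(w)=\inf_\theta L(\theta,w),\qquad r(\theta,w)=L(\theta,w)-V(w).$$
We call $r$ the *excess loss*. The function $V$ is concave.

Fix $n\ge2$, $\varepsilon\in(0,1/2]$, $\lambda\ge0$ and $\kappa\ge1$, and put $\Lambda=\ln(n/\varepsilon)$. Errors are measured against $V+\lambda$. Thus $\lambda=0$ gives relative error, while $\lambda=1$ covers additive error for losses in $[0,1]$.

A *stream* is a fixed sequence of at most $n$ examples, each of weight $1/n$. They come from a set $\mathcal Z_0\subseteq\mathcal Z$, such as the examples representable in finite precision.

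**Definition 1.** An *$S$-bit learner* reads at most $n$ batches, each a dataset on $\mathcal Z_0$. After each batch it moves to one of $2^S$ states, using only its old state, the batch, the batch index and fresh randomness. It then receives a final batch $b$, which is any dataset on $\mathcal Z$. It outputs a model $\theta$ from its last state $M$ and $b$ in the same manner. All rules are measurable, and their computation is unrestricted.

Let $w$ be the sum of the earlier batches. For inputs with $|w+b|\le\kappa+2$, set
$$e(M,w,b)=\frac{\mathbb E[r(\theta,w+b)\mid M]}{V(w+b)+\lambda},\qquad 0/0:=0.$$
The learner is *$\varepsilon$-accurate* if $\mathbb E\,e(M,w,b)\le\varepsilon$ on every such input. It is *uniformly $\varepsilon$-accurate* if $\mathbb E\sup_b e(M,w,b)\le\varepsilon$ whenever the weights in the earlier batches are multiples of $1/n$.

Every deterministic $\varepsilon$-accurate learner is uniformly $\varepsilon$-accurate.

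Let $u$ be the prefix of the stream seen so far, and let $\hat w$ be a weighted subset of it. Replay minimizes $L(\cdot,\hat w+b)$, where $b$ is the new data. We want every solution of this inner problem to have small excess loss on $u+b$. For $b=0$ this is the bilevel objective of [3].

### 3.2 Warm-up: Uniform Approximation Asks for Too Much

One might try to show that a small learner implies a small coreset approximating $L(\cdot,u)$ everywhere. This is false already for squared loss.

**Proposition 1.** *Let $K\ge2$ be an integer, $n=K$, $\varepsilon=K^{-6}$, $\lambda=1$ and $\kappa=2$. There is a one-parameter regression model with squared loss that has a deterministic $O(\varepsilon)$-accurate learner with $O(\log(1/\varepsilon))$ bits. Yet on some stream, every weighted subset with uniform error below $\varepsilon^{5/6}/32$, even up to an additive constant, contains all $\varepsilon^{-1/6}$ examples.*

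The proof is in Appendix D. For the same problem, Theorem 3 gives a bilevel coreset of size $O(\log^2(1/\varepsilon))$.

### 3.3 Balanced Losses

We require that any model can be made optimal by adding suitable data.

**Definition 2.** The loss is *$\kappa$-balanced* if, for every $\theta$ and $z$, there is a dataset $a_{\theta,z}$ of weight at most $\kappa$ such that

1. $\theta$ minimizes $\ell(\cdot,z)+L(\cdot,a_{\theta,z})$ over $\Theta$;
2. $L(\theta',a_{\theta,z})\le\kappa\,(\ell(\theta,z)+\ell(\theta',z)+\lambda)$ for all $\theta'$.

We call $a_{\theta,z}$ a *counterweight*. The second condition is automatic for losses in $[0,1]$ with $\lambda=1$. In the following examples $z=(x,y)$, and the counterweight makes the prediction of $\theta$ at $x$ the best possible prediction. They therefore apply to every architecture.

- **Regression.** For $|f_\theta(x)-y|^p$ with $p\ge1$ and real labels, take the example $(x,2f_\theta(x)-y)$. The triangle inequality gives $\kappa=3^p$, for any $\lambda\ge0$.
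- **Bounded squared loss.** For $(f_\theta(x)-y)^2/4$ with predictions in $[0,1]$ and labels in $[-1,2]$, put enough weight on one endpoint to make the mean label $f_\theta(x)$. Here $\kappa=2$ and $\lambda=1$.
- **Cross-entropy.** Suppose all predicted probabilities are at least $\alpha$, and divide the loss by $\ln(1/\alpha)$. Put weight $p_\theta(y'|x)/p_\theta(y|x)$ on each $(x,y')$ with $y'\ne y$. Here $\kappa=1/\alpha$ and $\lambda=1$.

Define the *conflict* between two datasets by
$$c(w,w')=\inf_\theta\,[r(\theta,w)+r(\theta,w')].$$
If a learner reaches the same state on two datasets, its output witnesses a small conflict. This only says that *some* model is good for both. The next lemma transfers the quality of *every* model.

**Lemma 2.** *Let the loss be $\kappa$-balanced and let $\eta\in(0,1]$. Put*
$$J=1+\lceil\log_{1+\eta}(1/\varepsilon)\rceil,\qquad t_j=\frac{(1+\eta)^j-1}{(1+\eta)^J-1}.$$
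*For any model $\theta$ and datasets $w,w'$ with $|w|\le1$, let $a=\sum_z w(z)a_{\theta,z}$. Then*
$$r(\theta,w)\le(1+\eta)\,r(\theta,w')+2\sum_{j=1}^{J-1}c(w+t_ja,\;w'+t_ja)+\kappa\varepsilon\,(2L(\theta,w)+\lambda).$$

The proof, in Appendix A, adds the counterweight gradually. The excess loss of $\theta$ on $w+ta$ falls to zero. Small conflicts force its excess loss on $w'+ta$ to fall at nearly the same rate. Since the latter stays nonnegative, it must have started nearly as high.

### 3.4 Selection by Resampling

The buffer is a chain of $R$ *stages*. Each stage collects a block of $N$ weighted examples, reweights them, and passes the survivors to the next stage. The coreset $\hat w$ consists of the examples waiting in all stages. Anything leaving the last stage is discarded.

**Algorithm 1 (one stage).** Keep one copy of the learner. On a full block with weights $w_1,\dots,w_N$:

1. Draw a uniformly random set $X\subseteq[N]$.
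2. Feed the examples in $X$, with their weights, to the learner as one batch. Let $s$ and $s'$ be its old and new states.
3. Draw $X'$ independently from the conditional law of $X$ given $s$ and the tag $\big(s',|X|,\sum_{i\in X}w_i\big)$.
4. Delete the examples in $X\setminus X'$, double the weights in $X'\setminus X$, and pass on the block.

A stage runs one learner through all of its blocks. It therefore pays the learner's error once, however many blocks it processes.

**Theoretical Guarantees.**

**Theorem 3.** *Suppose the loss is $\kappa$-balanced and there is a uniformly $\varepsilon$-accurate $S$-bit learner. A chain of stages running Algorithm 1 stores $O(\Lambda(S+\Lambda))$ weighted examples and $O(\Lambda)$ learner states, and has the following property.*

*Let $\delta\in(0,1)$ satisfy $\gamma:=C\kappa\Lambda^3\varepsilon/\delta^2\le1$, where $C$ is an absolute constant. For each prefix $u$, with probability at least $1-\delta$,*
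$$r(\theta,u+b)\le2\,r(\theta,\hat w+b)+\gamma\,(V(u+b)+\lambda)$$
*simultaneously for all models $\theta$ and all datasets $b$ with $|u+b|\le1$.*

The proof is in Appendix A. For $\lambda=0$, every minimizer of the replay objective is a $(1+\gamma)$-approximation to joint training. Approximate minimizers are also covered. The learner is used only to select examples, and plays no part in training.

## 4 Coresets for Randomized Learners

A general randomized learner is accurate only for a final batch chosen independently of its randomness. The analysis of Algorithm 1 uses final batches that depend on $X'$, and hence on that randomness.

We therefore use a different stage, given in Appendix B. It feeds Gaussian reweightings of each block to several copies of the learner. Averaging over logarithmically many runs exposes Gaussian noise that the learner cannot see and whose law does not depend on any one run. Repeating this at growing scales gives a large subspace in which weights can safely move.

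**Theorem 4.** *Let the loss take values in $[0,1]$, let $\lambda=1$, and suppose there is an $\varepsilon$-accurate $S$-bit learner. A one-pass algorithm storing $O(\Lambda^4(S+\Lambda))$ weighted examples and $O(\Lambda^5)$ learner states maintains a buffer $\hat w$, with $|\hat w|\le|u|$, such that*
$$\big|\,\mathbb E\,r(\theta,\hat w+b)-r(\theta,u+b)\,\big|=O(\kappa\Lambda^5\varepsilon)$$
*for every fixed prefix $u$, model $\theta$ and dataset $b$ with $|u+b|\le1+\kappa$.*

Balance is not needed here, so one may take $\kappa=1$. Independent copies of the buffer give training guarantees.

**Theorem 5.** *In the setting of Theorem 4, fix a prefix $u$ and a dataset $b$ with $|u+b|\le1$. In each of the following cases, replay returns a model with expected excess loss $O(\kappa\Lambda^6\varepsilon)$ on $u+b$.*

*(a) Suppose $\Theta$ is a compact convex Euclidean set of diameter at most $1$, and the losses are convex and $1$-Lipschitz. Suppose the learner has expected excess at most $\varepsilon$ for the penalized objective whenever the final batch comes with a penalty $t\|\theta-\theta_0\|^2$, for $t\ge0$ and $\theta_0\in\Theta$. Then it suffices to keep $O(\Lambda)$ buffers and solve one proximal ERM problem on each.*

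*(b) Suppose the loss is $\kappa$-balanced, and $\Theta$ has an $\varepsilon$-net of size $e^d$ in the distance $\sup_z|\ell(\theta,z)-\ell(\theta',z)|$. Then it suffices to average $O(d+\Lambda)$ buffers and return any minimizer of the replay objective.*

The proof is in Appendix C. Part (a) requires neither smoothness nor strong convexity, and its overhead does not depend on the dimension.

**Computational Cost.** Both stages compute conditional laws for an arbitrary learner, which may take exponential time. As in Definition 1, we count only the memory kept between updates.

**Limitations.** The comparison is between worst-case guarantees on the same problem, and between examples and bits. For finite $\mathcal Z_0$, the memory in Theorem 3 takes $\tilde O(S\log|\mathcal Z_0|)$ bits. For cross-entropy, the error carries the factor $1/\alpha$. Finally, neither hypothesis of Theorem 3 can simply be dropped.

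**Proposition 6.** *(a) Some loss in $[0,1]$ has an exact learner with no memory, although on some stream every buffer of $m$ examples has a minimizer with excess loss at least $1-m/n$.*

*(b) For infinitely many $d$, with $n=d^2$, $\varepsilon=d^{-1/2}$ and $\lambda=1$, some $3$-balanced loss in $[0,1]$ has an $O(\varepsilon)$-accurate randomized learner with $O(d\log d)$ bits. Yet on some stream, a buffer needs $\Omega(d^{5/4})$ examples for all its minimizers to have excess loss below $\sqrt\varepsilon/3$.*

The loss in (b) is artificial. We do not know whether the factor $d$ in Theorem 5b can be removed for squared loss or cross-entropy.

## 5 Conclusion

For balanced losses and arbitrary models, weighted replay matches every deterministic continual learner up to logarithmic factors, using about one example per bit of its memory. This depends on preserving excess loss, as a bilevel coreset does, since uniform approximation can cost exponentially more. Finding such buffers efficiently remains open.

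# Supplementary Material

## A Uniformly Accurate Learners

**Proof of Lemma 2.** Let $\phi(t)=r(\theta,w+ta)$ and $\psi(t)=r(\theta,w'+ta)$. Both are nonnegative, and $\phi(1)=0$ by balance. The grid satisfies $t_0=0$, $t_J=1$ and
$$t_{j+1}-t_j=(1+\eta)(t_j-t_{j-1}).$$
Its last increment is at most $1$, so $t_1\le\varepsilon$.

Fix $1\le j<J$ and any model $\theta'$, and put $s=L(\theta',a)-L(\theta,a)$. The line
$$t\mapsto L(\theta,w+ta)-L(\theta',w+ta)$$
has slope $-s$ and lies below $\phi$. At $t_j$ its distance from $\phi$ is $r(\theta',w+t_ja)$. The corresponding line for $w'$ has the same slope and lies below $\psi$. Evaluating the first at $t_{j+1}$ and the second at $t_{j-1}$ gives
$$\phi(t_j)-\phi(t_{j+1})\le r(\theta',w+t_ja)+(t_{j+1}-t_j)s,$$
$$(t_j-t_{j-1})s\le\psi(t_{j-1})-\psi(t_j)+r(\theta',w'+t_ja).$$
Eliminate $s$ and take the infimum over $\theta'$:
$$\phi(t_j)-\phi(t_{j+1})\le(1+\eta)\big(\psi(t_{j-1})-\psi(t_j)\big)+2c(w+t_ja,w'+t_ja).$$
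Summing over $j$ bounds $\phi(t_1)$ by $(1+\eta)\psi(0)$ plus the conflict terms.

Finally, every $\theta'$ with $L(\theta',w)\le L(\theta,w)$ satisfies $L(\theta',a)\le\kappa(2L(\theta,w)+\lambda)$, and
$$\phi(t_1)\ge L(\theta,w)-L(\theta',w)-t_1L(\theta',a).$$
Taking the supremum over these $\theta'$ gives $\phi(0)\le\phi(t_1)+\kappa\varepsilon(2L(\theta,w)+\lambda)$. ∎

**Proof of Theorem 3.** Take $N=\lceil8\ln(2^{S+1}(n+1)^2)\rceil$ and $R=\lceil16\Lambda\rceil$. This gives the memory bound. Every step preserves total weight, and weights remain multiples of $1/n$.

*Discarded examples.* Condition on a full block and the old state. There are at most $2^S(n+1)^2$ tags $T$, and
$$\Pr(X=x,X'=x')=\sum_T\Pr(X=x\mid T)\Pr(X=x',T)\le2^{-N}\sum_T\Pr(X=x\mid T).$$
A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. Hence
$$\Pr(|X\triangle X'|\le N/4)\le2^S(n+1)^2e^{-N/8}\le1/2.$$
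Since $|X|=|X'|$, the block loses at least $N/16$ examples in expectation. The expected number of examples leaving stage $R$ is therefore at most $n(15/16)^R\le\varepsilon$.

*One stage.* Fix the prefix $u=w^{(0)}$. Let $w^{(i)}$ consist of the examples waiting in stages $1,\dots,i$ together with those emitted by stage $i$. Condition on the earlier stages, which fixes the blocks of stage $i$. Let $x$ and $x'$ be the datasets selected by all its sets $X$ and $X'$, respectively. Then
$$x\le w^{(i-1)},\qquad |x|=|x'|,\qquad w^{(i)}=w^{(i-1)}-x+x'.$$
Given the old state, $(X',s')$ has the same law as $(X,s')$. By induction over the blocks, the state sequence is distributed as a run of the learner for either sequence of sets. So $(w^{(i)})_i$ is a martingale. Moreover, if $M$ is the last state, then
$$e_i:=\max\Big\{\sup_b e(M,x,b),\ \sup_b e(M,x',b)\Big\}$$
has mean at most $2\varepsilon$. Consider the learner's output from $M$ on the final batch $w^{(i-1)}-x+b'$. For every $b'$ with $|u+b'|\le\kappa+2$, this output shows that
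$$c(w^{(i-1)}+b',w^{(i)}+b')\le e_i\big[V(w^{(i-1)}+b')+V(w^{(i)}+b')+2\lambda\big].\tag{1}$$

*Combining the stages.* Take $\eta=1/(4R)$ in Lemma 2, so that $J=O(\Lambda^2)$. For any $\theta$ and any $b$ with $|u+b|\le1$, put
$$r_i=r(\theta,w^{(i)}+b),\qquad \bar r=\max_i r_i,\qquad \bar v(b)=\max_i V(w^{(i)}+b)+\lambda.$$
With $G=\bar r+\bar v(b)$, we have $L(\theta,w^{(i)}+b)+\lambda\le G$ for every $i$. The counterweight $a$ of any $w^{(i)}+b$ thus satisfies $|a|\le\kappa$ and $L(\theta,a)\le2\kappa G$.

Apply (1) with $b'=b+t_ja$, bounding each $V$ by the loss of $\theta$. Each conflict in Lemma 2 is then at most $6\kappa e_iG$. Consequently
$$r_{i-1}\le(1+\eta)r_i+\beta_iG,\qquad \beta_i=\kappa(12Je_i+2\varepsilon),$$
and the same holds with $r_{i-1}$ and $r_i$ exchanged.

The sum $B=\sum_i\beta_i$ does not depend on $\theta$ or $b$, and $\mathbb EB=O(\kappa\Lambda^3\varepsilon)$. Since $(1+\eta)^R\le4/3$, iteration gives $\bar r\le\frac43(r_j+BG)$ for every $j$. If $B\le1/4$, this rearranges to
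$$\bar r\le2r_j+2B\,\bar v(b)\qquad(0\le j\le R).\tag{2}$$

*Bounding $\bar v$.* By concavity, $V(w^{(i)})+\lambda$ is a nonnegative supermartingale. Put $K=3/\delta$. The maximal inequality [7], Markov's inequality and the bound on discarded examples show that, with probability at least $1-\delta$,
$$\bar v(0)\le K(V(u)+\lambda),\qquad B\le K\,\mathbb EB,\qquad \hat w=w^{(R)}.$$
Here we used $\varepsilon\le\delta/3$, which follows from $\gamma\le1$. For large $C$, this event also gives $4KB\le\gamma$, and hence $B\le1/4$.

By (2) with $b=0$ and $j=0$, all $\theta$ and $i$ satisfy
$$L(\theta,w^{(i)})+\lambda\le2r(\theta,u)+\tfrac32\bar v(0)\le2K(L(\theta,u)+\lambda).$$
Adding $L(\theta,b)$ and taking infima gives $\bar v(b)\le2K(V(u+b)+\lambda)$ for every $b$. Now (2) with $j=R$ proves the theorem. ∎

## B Randomized Learners

### B.1 Gaussian Tools

We use two published results.

- **Transport** [4, 22]. Let $\mu$ be the standard Gaussian on a Euclidean space, and let $\mathrm{KL}(\nu\|\mu)<\infty$. The optimal transport map $T$ from $\mu$ to $\nu$ satisfies $\int\|T(x)-x\|_2^2\,d\mu\le2\,\mathrm{KL}(\nu\|\mu)$.
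- **Matrix Hoeffding** [23, Theorem 1.3]. If $H_1,\dots,H_k$ are i.i.d. symmetric matrices of dimension at most $n$, with $0\preceq H_i\preceq I$, then $\Pr\big(\|\frac1k\sum_iH_i-\mathbb EH_1\|>\frac18\big)\le2ne^{-k/512}$.

Let $W$ be a Brownian motion, and let $m_\nu$ be the mean of $\nu$. Itô's representation theorem gives
$$T(W_1)=m_\nu+\int_0^1\Gamma_t\,dW_t.\tag{3}$$
Let $H_t$ be $\Gamma_t\Gamma_t^\top$ with its eigenvalues capped at $1$, and define $H(\nu)=\mathbb E\int_0^1H_t\,dt$. Thus $0\preceq H(\nu)\preceq I$.

**Lemma 7.** $\|I-H(\nu)\|_F^2\le8\,\mathrm{KL}(\nu\|\mu)$.

*Proof.* The transport inequality and Itô's isometry give $\mathbb E\int_0^1\|\Gamma_t-I\|_F^2\,dt\le2\,\mathrm{KL}(\nu\|\mu)$. If $y$ is a unit eigenvector of $\Gamma_t\Gamma_t^\top$ and $s=\|\Gamma_t^\top y\|_2$, then
$$(1-s^2)_+\le2(1-s)_+\le2\|(\Gamma_t-I)^\top y\|_2.$$
Summing squares over an eigenbasis gives $\|I-H_t\|_F^2\le4\|\Gamma_t-I\|_F^2$. Apply Jensen's inequality. ∎

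**Lemma 8.** *Let $\Phi$ be convex and Lipschitz. Let $Y$ be a continuous square-integrable martingale with $d\langle Y\rangle_t=C_t\,dt$. Suppose $C_t\succeq\Sigma_t\succeq0$, where $\Sigma_t$ is deterministic and bounded. Then $\mathbb E\Phi(Y_0+\zeta)\le\mathbb E\Phi(Y_1)$ for an independent $\zeta\sim\mathcal N(0,\int_0^1\Sigma_t\,dt)$.*

*Proof.* By mollification, assume that all derivatives of $\Phi$ of positive order are bounded. Let $h(t,y)=\mathbb E\Phi(y+\zeta_t)$, where $\zeta_t\sim\mathcal N(0,\int_t^1\Sigma_s\,ds)$. Then $h$ is convex in $y$, and $\partial_th=-\frac12\operatorname{tr}(\Sigma_t\nabla^2h)$ for almost every $t$. By Itô's formula, $h(t,Y_t)$ has drift $\frac12\operatorname{tr}((C_t-\Sigma_t)\nabla^2h)\ge0$. ∎

### B.2 The Stage

Write $\circ$ for coordinatewise multiplication and $[x]$ for coordinatewise clipping to $[-\frac12,\frac12]$. Choose $\sigma\le1$, with $\sigma^2=\Theta(1/\Lambda)$, so that
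$$\mathbb E\big[\|g\|_\infty\mathbf 1\{\|g\|_\infty>1/2\}\big]\le\varepsilon/24\tag{4}$$
for every centered Gaussian vector with at most $n$ coordinates, each of variance at most $2\sigma^2$. This is possible by a union bound. Choose also:

- $k=O(\Lambda)$ with $2ne^{-k/512}\le\varepsilon^2/n$;
- $Q=O(\Lambda)$ such that the variances $v_q=\sigma^2(3/4)^{Q-q}$ start at $v_0\le\varepsilon^2/n$;
- $D=\lceil128\ln(2^Snk/\varepsilon)\rceil$, $N=2(QD+1)$ and $\rho_q=\sqrt{8v_q/(9k)}$.

**Algorithm 2 (one stage).** Keep $k$ independent copies of the learner for each level $q=0,\dots,Q-1$. On a full block with weight vector $w\in\mathbb R_+^N$:

1. Set $\mathcal E_0=\{x:\langle w,x\rangle=0\}$.
2. For $q=0,\dots,Q-1$:
   - For each copy $i$ at level $q$, draw a standard Gaussian $X$ on $\mathcal E_q$ and feed the copy the batch $w\circ(\frac12+[\rho_qX])$. Let $\nu_i$ be the conditional law of $X$ given that copy's old and new states.
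   - Diagonalize $\frac1k\sum_iH(\nu_i)$ on $\mathcal E_q$. Let $\mathcal E_{q+1}$ be spanned by all but the $D$ eigenvectors with smallest eigenvalues.
3. Draw a centered Gaussian $g$ on $\mathcal E_Q$ with covariance $\sigma^2I$. Set $\xi=g$ if $\|g\|_\infty\le1/2$, and $\xi=0$ otherwise.
4. Replace $w$ by $w\circ(1+\xi)$. Drop examples of weight below $\varepsilon/n$, and pass on the rest.

The vector $\xi$ is symmetric and orthogonal to $w$. The reweighting is therefore unbiased and preserves total weight.

**Lemma 9.** *Fix the full blocks of a stage. Let $w$ and $\xi$ denote the concatenations over these blocks, with $|w|\le1$. For every fixed $b'$ with $|w+b'|\le1+\kappa$,*
$$\mathbb EV(w\circ(1+\xi)+b')\ge V(w+b')-O(\kappa\Lambda^2\varepsilon).$$

*Proof.* Extend $L$ and $V$ to signed weights by the same formulas. The function
$$\Phi(x)=-V(w\circ(1+x)+b')$$
is convex and $1$-Lipschitz in $\|\cdot\|_\infty$. Let $F(\Sigma)$ be its expectation under $\mathcal N(0,\Sigma)$. By convexity, $F$ is monotone in the positive semidefinite order.

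Let $\Pi_q$ be the orthogonal projection onto the direct sum of the spaces $\mathcal E_q$ over all blocks. It depends only on levels below $q$. We claim that, conditionally on those levels,
$$\mathbb EF(v_{q+1}\Pi_{q+1})\le F(v_q\Pi_q)+O(\kappa k\varepsilon).\tag{5}$$

Write $\Pi=\Pi_q$, $\rho=\rho_q$ and $s^2=k\rho^2=8v_q/9$. For copy $i$, let $X^i$ be its concatenated Gaussian input and $M^i$ its entire state sequence. Put $m^i=\mathbb E[X^i\mid M^i]$. The pairs $(X^i,M^i)$ are i.i.d.

The probability of a state sequence is a product of transition probabilities, each involving one block. So, given $M^i$, the blocks of $X^i$ are independent, with the conditional laws used in Algorithm 2. Let $H^i$ be the block-diagonal matrix formed by applying $H$ to these laws. Put $\hat H=\frac1k\sum_iH^i$ and $\bar H=\mathbb EH^1$.

*Step 1: the retained subspace.* Let $\pi$ be the probability of an observed state transition, averaged over the Gaussian input. The corresponding conditional law has density at most $1/\pi$, and hence relative entropy at most $\ln(1/\pi)$. As there are $2^S$ states,
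$$\Pr\big(\pi<2^{-S}\varepsilon/(nk)\big)\le\varepsilon/(nk).$$
With probability at least $1-\varepsilon$, all these relative entropies are therefore at most $D/128$. Lemma 7 then shows that each block of $I-\hat H$ has squared Frobenius norm at most $D/16$. Each block of $\hat H$ thus has at most $D$ eigenvalues below $3/4$, so $\hat H\succeq\frac34\Pi_{q+1}$.

Combining this with matrix Hoeffding, with probability at least $1-2\varepsilon$,
$$s^2(\Pi+\bar H)\succeq s^2\big(\tfrac78\Pi+\tfrac34\Pi_{q+1}\big)\succeq\tfrac{13}9v_q\Pi_{q+1}\succeq v_{q+1}\Pi_{q+1}.$$
Otherwise, (4) still gives $F(v_{q+1}\Pi_{q+1})\le\Phi(0)+1$, while $F\ge\Phi(0)$ always. Hence
$$\mathbb EF(v_{q+1}\Pi_{q+1})\le F(s^2(\Pi+\bar H))+2\varepsilon.\tag{6}$$

*Step 2: replacing inputs by conditional means.* Let $\zeta\sim\mathcal N(0,s^2\bar H)$ be independent of the runs. Fix $i$, and put
$$U=\rho X^i,\qquad Z=\rho\sum_{j<i}m^j+\rho\sum_{j>i}X^j+\zeta.$$
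The vector $Z$ is independent of run $i$. Complete that run with the final batch $b'+w\circ(\frac12+[Z])$, and let $\theta$ be the output. The total input is $w\circ(1+[U]+[Z])+b'$, of weight at most $\kappa+2$. It is independent of the internal randomness of this copy. So the expected excess loss of $\theta$ on it is at most $(\kappa+3)\varepsilon$.

The distance $\|x-[x]\|_\infty$ to the cube is convex in $x$. Also, $Z$ is a conditional expectation of a Gaussian vector with coordinate variances at most $2\sigma^2$. By (4) and Jensen's inequality, clipping moves each of $U$ and $Z$ by at most $\varepsilon$ in expectation. Therefore
$$\mathbb E\Phi(U+Z)\le-\mathbb EL(\theta,w\circ(1+U+Z)+b')+(\kappa+7)\varepsilon.$$
Given $M^i$ and $Z$, the output $\theta$ is independent of $X^i$. By linearity of $L$ in the weights, we may replace $U$ by $\rho m^i$ on the right. This gives
$$\mathbb E\Phi(\rho X^i+Z)\le\mathbb E\Phi(\rho m^i+Z)+(\kappa+7)\varepsilon.$$
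Summing over $i$,
$$F(s^2(\Pi+\bar H))\le\mathbb E\Phi\Big(\rho\sum_im^i+\zeta\Big)+k(\kappa+7)\varepsilon.\tag{7}$$

*Step 3: recovering $\zeta$ from the conditional fluctuations.* Realize each pair $(X^i,M^i)$ by first drawing $M^i$ and then applying (3) in each block, with independent Brownian motions. Thus
$$X^i=m^i+\int_0^1\Gamma^i_t\,dW^i_t.$$
For each $t$, the capped matrices $H^i_t$ are i.i.d. in $i$. Their mean $\bar H_t$ is deterministic, and $\int_0^1\bar H_t\,dt=\bar H$.

Let $\chi_t$ indicate the failure of $\frac1k\sum_iH^i_t\succeq\bar H_t-\frac18\Pi$. Matrix Hoeffding gives $\mathbb E\chi_t\le\varepsilon^2/n$. With two further independent Brownian motions $W',W''$ on the range of $\Pi$, define
$$Y_t=\rho\sum_i\Big(m^i+\int_0^t\Gamma^i\,dW^i\Big)+\frac s{\sqrt8}W'_t+s\int_0^t\chi\,dW''.$$
In the filtration that reveals all $M^i$ at time zero, this is a martingale with covariance rate
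$$s^2\Big(\frac1k\sum_i\Gamma^i_t\Gamma_t^{i\top}+\frac18\Pi+\chi_t\Pi\Big)\succeq s^2\bar H_t.$$
At time $1$, its first two terms sum to a centered Gaussian with covariance $\frac98s^2\Pi=v_q\Pi$. By Itô's isometry, the last term has expected Euclidean norm at most $\varepsilon$. Lemma 8 gives
$$\mathbb E\Phi\Big(\rho\sum_im^i+\zeta\Big)\le F(v_q\Pi)+\varepsilon.\tag{8}$$

Inequalities (6)–(8) prove (5). Sum (5) over $q$, starting from $F(v_0\Pi_0)\le\Phi(0)+\varepsilon$. This yields $\mathbb E\Phi(g)\le\Phi(0)+O(\kappa\Lambda^2\varepsilon)$ for the concatenated vector $g$. By (4), replacing $g$ with $\xi$ costs at most $\varepsilon$. ∎

### B.3 Proof of Theorem 4

*Number of stages.* Assign an example of weight $x\in[\varepsilon/n,1]$ the potential $1+\ln(nx/\varepsilon)$, which lies in $[1,1+\Lambda]$. Let $\Psi_i$ be the total potential entering stage $i$.

In each block, $\dim\mathcal E_Q=N/2$. By (4), truncation has probability at most $1/12$. Cauchy–Schwarz and the Gaussian fourth moment show that it removes at most half the variance of each coordinate. Thus $\mathbb E\|\xi\|_2^2\ge\sigma^2N/4$. By symmetry,
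$$\mathbb E\ln(1+\xi_j)=\tfrac12\mathbb E\ln(1-\xi_j^2)\le-\tfrac12\mathbb E\xi_j^2.$$
Reweighting therefore lowers the expected potential of a block by at least $\sigma^2N/8$.

A dropped example has potential at least $1-\ln2>0$, so dropping lowers the total further. Each example left waiting lowers the outgoing potential by at least $1$. Hence
$$\mathbb E\Psi_{i+1}\le\Big(1-\frac{\sigma^2}{8(1+\Lambda)}\Big)\mathbb E\Psi_i.$$
With $R=O(\Lambda^3)$ stages, the probability that anything leaves the chain is at most $\varepsilon$. The memory consists of $RN=O(\Lambda^4(S+\Lambda))$ examples and $RQk=O(\Lambda^5)$ states.

*Error.* Define $w^{(i)}$ as in Appendix A, but also include the examples dropped by stages $1,\dots,i$, at their weights when dropped. This is a martingale of constant total weight. Condition on the earlier stages and apply Lemma 9, with $b'$ equal to $b$ plus everything outside the full blocks of the current stage. Summing over the stages and using concavity,
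$$0\le V(u+b)-\mathbb EV(w^{(R)}+b)\le O(\kappa\Lambda^5\varepsilon).$$
By unbiasedness, this difference equals $\mathbb E\,r(\theta,w^{(R)}+b)-r(\theta,u+b)$.

Finally, the dropped examples weigh at most $\varepsilon$ in total, so $\mathbb E\|w^{(R)}-\hat w\|_1\le2\varepsilon$. The theorem follows because $r(\theta,\cdot)$ is $1$-Lipschitz in this norm. ∎

## C Training on the Buffers

Let $\gamma=O(\kappa\Lambda^5\varepsilon)$, with $\gamma\ge\varepsilon$, be the error bound in Theorem 4. Let $\hat w_1,\hat w_2,\dots$ be independent buffers.

**Proof of Theorem 5a.** The proof of Theorem 4 is unchanged when a fixed penalty accepted by the learner is added to $L$. Indeed, $\Phi$ remains convex and $1$-Lipschitz, the penalty accompanies the final batch in Step 2, and the buffer does not depend on it.

Put $t_j=2^j\varepsilon$, and choose $J=O(\Lambda)$ with $t_{J-1}\ge1/\varepsilon$. Start from any $\theta_0\in\Theta$. For $j=1,\dots,J$, set
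$$\Omega_j(\theta)=\sum_{i<j}t_i\|\theta-\theta_i\|^2,\qquad \hat F_j=L(\cdot,\hat w_j+b)+\Omega_j,\qquad \theta_j=\arg\min\hat F_j.$$
Up to a constant, $\Omega_j$ is a single allowed penalty, and it is independent of $\hat w_j$. Let $\theta_j^*$ minimize $F_j=L(\cdot,u+b)+\Omega_j$. Strong convexity and Theorem 4 give
$$t_{j-1}\,\mathbb E\|\theta_j-\theta_j^*\|^2\le\mathbb E[\hat F_j(\theta_j^*)-\hat F_j(\theta_j)]\le\gamma.$$
We have $\min F_1\le V(u+b)+\varepsilon$ and $\min F_{j+1}\le\min F_j+t_j\|\theta_j-\theta_j^*\|^2$. Therefore
$$\mathbb E\min F_J\le V(u+b)+\varepsilon+2(J-1)\gamma.$$
Since $F_J-\hat F_J$ is $2$-Lipschitz,
$$\mathbb E[F_J(\theta_J)-\min F_J]\le2\,\mathbb E\|\theta_J-\theta_J^*\|\le2\sqrt{\gamma\varepsilon}\le2\gamma.$$
As $\Omega_J\ge0$, we conclude that $\mathbb E\,r(\theta_J,u+b)\le\varepsilon+2J\gamma$. ∎

**Proof of Theorem 5b.** Fix a model $\theta$ in the net. Apply Lemma 2 with $\eta=1$, $w=u+b$ and $w'=\hat w_i+b$. Now $J=O(\Lambda)$, and the counterweight $a$ is deterministic. Theorem 4, applied to near-minimizers for $u+b+t_ja$, shows that each conflict has mean at most $\gamma$. By Markov's inequality, with probability at least $1/2$,
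$$r(\theta,\hat w_i+b)\ge\tfrac12\big(r(\theta,u+b)-\gamma'\big),\qquad \gamma'=4J\gamma+3\kappa\varepsilon.\tag{9}$$

Take $m=\lceil8(d+\Lambda)\rceil$ buffers. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$, every net point satisfies (9) for at least $m/4$ of them. Put $\bar r(\theta)=\frac1m\sum_i r(\theta,\hat w_i+b)$. Excess losses are nonnegative, so on this event every $\theta\in\Theta$ satisfies
$$r(\theta,u+b)\le8\bar r(\theta)+\gamma'+9\varepsilon.$$
The replay objective for the averaged buffer differs from $\bar r$ by a constant. Any minimizer $\hat\theta$ therefore has $\mathbb E\bar r(\hat\theta)\le\inf_\theta\mathbb E\bar r(\theta)\le\gamma$. Since $r(\cdot,u+b)\le1$, its expected excess loss is at most $8\gamma+\gamma'+10\varepsilon$. ∎

## D Separations

**Proof of Proposition 1.** Let $\Theta=[0,1]$. For $x\in[K]$, let $h_x(\theta)$ be the distance from $\theta$ to the complement of $I_x=((x-1)/K,x/K)$. Use the predictions
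$$f_\theta(x)=\theta+K^{-3}h_x(\theta)\in[0,1],$$
labels in $[-1,2]$, and the loss $(f_\theta(x)-y)^2/4$. It differs from $(\theta-y)^2/4$ by a $2K^{-3}$-Lipschitz function.

For a total input $w$, let $q(\theta)=\sum w(x,y)(\theta-y)^2/4$, with minimizer $\theta_0$ on $[0,1]$. Then
$$2K^{-3}|w||\theta-\theta_0|\le\tfrac{|w|}4(\theta-\theta_0)^2+4|w|\varepsilon\le q(\theta)-q(\theta_0)+4|w|\varepsilon.$$
It follows that $r(\theta,w)\le2(q(\theta)-q(\theta_0))+8|w|\varepsilon$. The learner stores the two nonconstant coefficients of $q$, rounding to multiples of $\varepsilon/n$ after each batch, and minimizes the resulting quadratic. It uses $O(\log K)$ bits and has excess loss $O(\varepsilon)$.

Now let $u$ be uniform on the examples $(x,-1)$, and suppose $\hat w$ omits input $x$. On the closure of $I_x$, the difference $L(\cdot,u)-L(\cdot,\hat w)$ is a quadratic polynomial plus
$$\frac{2K^{-3}(\theta+1)h_x(\theta)+K^{-6}h_x(\theta)^2}{4K}.$$
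Apply the coefficients $(1,-4,6,-4,1)$ at five equally spaced points spanning this interval. They annihilate the quadratic and give at least $K^{-5}/2$ on the displayed term. Their absolute values sum to $16$. The uniform error is therefore at least $K^{-5}/32$, even after adding a constant. ∎

**Proof of Proposition 6.** (a) Take $\Theta=\{0,1\}^n$ and $\ell(\theta,i)=\theta_i$. The model $0$ is always optimal. On the stream $1,\dots,n$, the indicator of the omitted examples minimizes the buffer loss and has excess loss at least $1-m/n$.

(b) Let $d$ be a large fourth power and $\rho=d^{-1/4}$. For an absolute constant $c>0$, a random choice gives a set $\mathcal C$ of at least $e^{cd}$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/8$.

Assign each $v\in\mathcal C$ an independent random set $T_v\subseteq[n]$ of size $\rho n$. Put $m=\lfloor cd/(8\rho)\rfloor$. Each $T_v$ misses a given $m$-set with probability at least $(1-2\rho)^m\ge e^{-cd/2}$. Since $2^n\exp(-e^{cd/2})<1$, we can fix the sets so that every $m$-set is missed by some $T_v$.

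Let $\Theta$ be the union of $\mathcal C$ and the ball of radius $1/2$. Examples are pairs $(i,y)$ with $0\le i\le n$ and $\|y\|_2\le1$, and
$$\ell(\theta,(i,y))=\tfrac13\big(1-\langle y,\theta\rangle+\mathbf 1\{\theta\in\mathcal C,\ i\in T_\theta\}\big).$$
A counterweight is the example $(0,-y)$, together with weight $2$ on $(0,\theta)$ if $\theta\in\mathcal C$. So the loss is $3$-balanced. On the stream $(1,0),\dots,(n,0)$, any buffer of at most $m$ examples is minimized by some $v$ whose set misses it. This model has excess loss $\rho/3=\sqrt\varepsilon/3$.

The learner tracks the weighted sum of the vectors $y$ to Euclidean accuracy $\varepsilon$ by deterministic rounding. It also rounds each batch's weight on each index $i$ to a multiple of $\varepsilon/(n+1)^2$. It keeps the total of these rounded weights and $\varepsilon^{-2}=d$ independent reservoir samples from them. This takes $O(d\log d)$ bits.

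Let $\tilde y$ be the tracked sum, including the final batch. The candidates are a maximizer of $\langle\tilde y,\cdot\rangle$ on the ball and all $v\in\mathcal C$ with $\langle\tilde y,v\rangle>\|\tilde y\|_2/2$. No other model beats the first candidate by more than $O(\varepsilon)$.

If $j\ge1$ vectors qualify, the norm of their sum gives $j^2/4<j+j(j-1)/8$, so $j<7$. The candidates do not depend on the samples, which therefore estimate each candidate's loss with expected error $O(\varepsilon)$. Returning the candidate with the smallest estimate is $O(\varepsilon)$-accurate. ∎
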